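\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\opt}{opt}

\title{Weighted Timed Games Without Resets:\\
(Un)Decidability for Two and Three Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a timed game with several weights, the Value Problem asks whether a player can
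reach a goal while exceeding a given vector of budgets by arbitrarily little. The
Existence Problem asks whether she can do so without exceeding it at all. With one
weight, the Value Problem is known to be decidable for one clock and undecidable
for two.

We study games with a single clock that is \emph{never reset}, played up to a fixed
horizon. For two integer weights, no guards and no weights on transitions, we prove
that the Pareto frontier is a computable polygonal line. Both problems are then
decidable, the Value Problem in \textsc{2ExpTime}. Both become undecidable, even
with non-negative weights, if any one of the following is allowed: weights on
transitions, the guard $x\ge1$, or a third weight.
\end{abstract}

\section{Introduction}

Weighted timed games \cite{ABM04,BCFL04} are played on a timed automaton
\cite{AD94} whose locations and transitions carry costs. Player $\Min$, the
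controller, wants to reach a goal cheaply, and player $\Max$, the environment,
opposes her. For a single cost, the number of clocks determines whether the Value
Problem is decidable. It is decidable with one clock \cite{BLMR06,MPR25} and
undecidable with three \cite{BJM15}. Guilmant, Ouaknine, Vialard and Wuttke
\cite{GOVW} showed that it is undecidable with two, even for non-negative weights
and bounded time. Approximation under a time bound is studied in \cite{VO26}.

These reductions store numbers by resetting clocks at well-chosen moments. The
one-clock algorithms, conversely, rest on \emph{simple} games, which have a
horizon but neither guards nor resets, and whose values are piecewise linear
\cite{BLMR06,HIM13,BGHLM22}. One may therefore suspect that a game in which time
merely runs from $0$ to a horizon is too poor to compute anything.

We examine this question for a controller who must respect several budgets at once,
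say on energy and on money. Without an opponent, this is the setting of
multi-priced timed automata \cite{LR08,FSSW18}. With an opponent, the closest result
we know is that of Bouyer, Fahrenberg, Larsen, Markey and Srba \cite{BFLMS08}:
one-clock games are undecidable if a weight must stay between two bounds forever.
That result uses resets, negative rates, unbounded time and a constraint on every
prefix of the play. The undecidability results below use none of these.

\begin{figure}[h]
\centering
\begin{tabular}{cccc}
\toprule
Number of & No guards and & With transition & With\\
weights & no transition weights & weights & guards\\
\midrule
$1$ & Decidable & Decidable \cite{BLMR06,BGHLM22} & Decidable \cite{BLMR06,MPR25}\\
$2$ & \textbf{Decidable} & \textbf{Undecidable} & \textbf{Undecidable}\\
$\ge3$ & \textbf{Undecidable} & \textbf{Undecidable} & \textbf{Undecidable}\\
\bottomrule
\end{tabular}
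\caption{The Value Problem for one clock that is never reset. Bold entries are
proved here, and also hold for the Existence Problem.}
\label{fig:landscape}
\end{figure}

\subsection*{Contributions}

We establish the classification in Figure~\ref{fig:landscape}. In particular, the
following game is undecidable. Each vertex of a finite graph has an owner and three
non-negative rates. The owner decides how long to stay and where to go next, within
a fixed total time, and $\Min$ must reach a goal within three budgets.

Section~\ref{sec:undec} proves undecidability. We take three ideas from \cite{GOVW}:
one number encodes two counters and a step count; zero tests are verified by
repeated multiplication; and $\Max$'s locations have rate zero. (An earlier
one-number encoding appears in \cite{BGKMMT14}.) Since our clock can only grow, we
use the current time itself as the code and run the machine backwards. The
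difference between two accumulated costs replaces the second clock.

Sections~\ref{sec:interlude} and~\ref{sec:dec} prove decidability. The rates of
each location define a point in the plane of budgets, and waiting moves along lines
through that point. We eliminate these points one at a time. This is related to the
elimination of a location of extreme rate in \cite{BLMR06}. Here, however, plays move
in both directions, and which location is extreme depends on the position. There is
an analogy with multi-objective stochastic games, where deterministic strategies
lead to undecidability \cite{CFKSW13}, and a class of two-objective games has
polygonal Pareto curves \cite{BF16}. Unlike those curves, our frontiers need not be
convex.

All our results concern two or more weights, and they do not address the open
questions about a single weight. We have no lower bound matching \textsc{2ExpTime}.

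\section{Definitions}

\begin{definition}
A \textbf{reset-free game with $k$ weights} consists of:
\begin{itemize}
\item a finite set of \textbf{locations}, partitioned into those of $\Min$, those
of $\Max$ and \textbf{goals}, with an initial location $\ell_0$;
\item a positive integer \textbf{horizon} $H$;
\item a finite set of \textbf{transitions} $\ell\to\ell'$ with $\ell$ not a goal,
each with a \textbf{guard}, which is a closed subinterval of $[0,H]$ with integer
endpoints;
\item a vector $w(\ell)\in\mathbb Z^k$ of \textbf{rates} for each non-goal location,
and a \textbf{weight} $w(e)\in\mathbb Z^k$ for each transition $e$.
\end{itemize}
Every non-goal location has an outgoing transition whose guard contains $H$. A
transition is \textbf{unguarded} if its guard is $[0,H]$. The game is
\textbf{plain} if all transitions are unguarded and have weight $0$.
\end{definition}

A \textbf{configuration} $(\ell,t,c)$ records a location, the value $t\in[0,H]$ of
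the clock $x$, and the accumulated cost $c\in\R^k$. Plays start in $(\ell_0,0,0)$.
In $(\ell,t,c)$, the owner of $\ell$ chooses a transition $e:\ell\to\ell'$ and a
time $t'\ge t$ in its guard. The next configuration is
\[
\bigl(\ell',\;t',\;c+(t'-t)\,w(\ell)+w(e)\bigr).
\]
A play ends when it reaches a goal. Strategies are deterministic and may depend on
the whole history.

Fix a \textbf{budget} $b\in\mathbb Q^k$. The \textbf{excess} of a play is
$\max_i(c_i-b_i)$ if it reaches a goal with cost $c$, and $+\infty$ if it is
infinite. Let $\Val_\G(b)$ be the infimum over strategies of $\Min$ of the supremum
of the excess over strategies of $\Max$. Given $\G$ and $b$, the \textbf{Value
Problem} asks whether $\Val_\G(b)\le0$. The \textbf{Existence Problem} asks whether
some strategy of $\Min$ guarantees excess at most $0$. For $k=1$ these are the usual
problems. The \textbf{Pareto frontier} is the boundary of
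$\{b\in\R^k:\Val_\G(b)\le0\}$.

\section{Undecidability}\label{sec:undec}

\begin{theorem}\label{thm:undec}
The Value and Existence Problems are undecidable for reset-free games with
non-negative rates and weights and horizon $2$, in each of the following cases:
\begin{enumerate}
\item[(a)] two weights and no guards, each play crossing at most one transition of
non-zero weight;
\item[(b)] two weights, no transition weights, and no guard other than $x\ge1$;
\item[(c)] three weights, the game being plain.
\end{enumerate}
\end{theorem}

Let $\M$ be a deterministic two-counter machine, started in state $q_0$ with both
counters at zero. Each transition $\delta$ has a source state and a target state. It
increments a counter, decrements a positive counter, or tests that a counter is
zero. At most one transition is enabled in any configuration. We may assume that the
run of $\M$ is finite if and only if it uses a distinguished increment $\delta_h$.
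Whether this happens is undecidable \cite{Minsky}.

\subsection{Overview of the reduction}

Counter values $(n_1,n_2)$ after $n$ transitions have \textbf{code}
$m=2^{n_1}3^{n_2}30^{n+1}$, and are represented by the time $1/m$. A transition
$\delta$ multiplies the code by an integer $\gamma(\delta)$. We also attach to
$\delta$ a set $\Gamma(\delta)$:
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$\delta$ & inc.\ 1 & inc.\ 2 & dec.\ 1 & dec.\ 2 & test 1 & test 2\\
\midrule
$\gamma(\delta)$ & 60 & 90 & 15 & 10 & 30 & 30\\
$\Gamma(\delta)$ & $\{2,3,30\}$ & $\{2,3,30\}$ & $\{2,3,30\}$ & $\{2,3,30\}$
& $\{3,30\}$ & $\{2,30\}$\\
\bottomrule
\end{tabular}
\end{center}
Write $\langle\Gamma\rangle$ for the multiplicative monoid generated by $\Gamma$.
The numbers $2,3,30$ are multiplicatively independent. Hence, for
$n_1,n_2\in\mathbb Z$ and $n\ge0$,
\begin{equation}\label{eq:code}
2^{n_1}3^{n_2}30^{n+1}\in30\langle\Gamma(\delta)\rangle
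\iff n_1,n_2\ge0,\text{ and }n_j=0\text{ if $\delta$ tests counter }j.
\end{equation}

$\Min$ starts at a very small time. She undoes transitions one by one, multiplying
the time by $\gamma(\delta)$, and must finish at time $1$. After she has undone
$\delta$, $\Max$ may instead ask her to reach time $1$ using the factor $30$ and
then factors from $\Gamma(\delta)$.

We organise this protocol into \textbf{steps}. Each step $v$ has a factor
$\gamma(v)\ge2$ and a family of \textbf{announcements}, which are sets of steps.
After performing $v$, $\Min$ picks an announcement, from which $\Max$ picks the next
step. The empty announcement means that she has finished. There are two kinds of
steps.
\begin{itemize}
\item For $\Gamma\subseteq\{2,3,30\}$ and $g\in\Gamma\cup\{30\}$, the step
$(\Gamma,g)$ has factor $g$. Its announcements are $\emptyset$ and
$\{(\Gamma,g')\}$ for $g'\in\Gamma$.
\item A transition $\delta$ with source $q$ is a step of factor $\gamma(\delta)$.
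Its announcements are $\{\delta',(\Gamma(\delta),30)\}$ for each $\delta'$ with
target $q$, and also $\{(\emptyset,30)\}$ if $q=q_0$.
\end{itemize}
We discard the states that are not reachable from $q_0$ in the transition graph of
$\M$, so that every step has an announcement. (If this discards $\delta_h$, the run
is infinite and no reduction is needed.)

Say that an integer $m\ge1$ \textbf{fits} $\emptyset$ if $m=1$. Say that it fits a
non-empty set $A$ of steps if, for every $v\in A$, the number $m/\gamma(v)$ is an
integer that fits some announcement of $v$.

\begin{lemma}\label{lem:fit}
If the run of $\M$ begins with $\delta_1\cdots\delta_n$, where $n\ge1$, then
$m_n=30\,\gamma(\delta_1)\cdots\gamma(\delta_n)$ fits $\{\delta_n\}$.
\end{lemma}
\begin{proof}
Every element of $30\langle\Gamma\rangle$ fits $\{(\Gamma,30)\}$. In particular
$m_0=30$ fits $\{(\emptyset,30)\}$, which settles $n=1$. For $n\ge2$, the number
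$m_{n-1}$ fits $\{\delta_{n-1}\}$ by induction, and lies in
$30\langle\Gamma(\delta_n)\rangle$ by \eqref{eq:code}. So it fits the announcement
$\{\delta_{n-1},(\Gamma(\delta_n),30)\}$.
\end{proof}

\subsection{Checking an inequality}

Let $D$ be a positive common multiple of the numbers $\gamma(v)-1$. The horizon is
$2$. Every budget equals $B$, where $B=10D$ in case (a) and $B=5D$ in cases (b)
and (c). The three cases otherwise differ only in a module $\Chk(i,\alpha,r)$, which
ends the game. It is defined for $i\in\{1,2\}$ and
\[
(\alpha,r)\in\{(5D,5D),\ (3D,3D),\ (3D,3D-1),\ (3D,3D+1)\}.
\]
Writing $e_i$ for the unit vectors, the module is the following path to a goal.
\begin{enumerate}
\item[(a)] An entry transition of weight $(B-\alpha-r)e_i$, then a $\Max$ location
with rates $re_i$.
\item[(b)] A $\Min$ location with rates $re_i$, left under the guard $x\ge1$, then a
$\Max$ location with rates $(B-\alpha)e_i$.
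\item[(c)] A $\Min$ location with rates $(B-\alpha)e_i+Be_3$, then a $\Max$ location
with rates $re_i$.
\end{enumerate}
All these vectors are non-negative. The third weight is used nowhere else.

\begin{proposition}\label{prop:check}
Suppose that $\Chk(i,\alpha,r)$ is entered at time $t$, with cost $c$ accumulated
beforehand. Put $z=c_i-\alpha-r(t-1)$, and let $\eps\ge0$.
\begin{enumerate}
\item If $z\le\eps$, $c_i\le\alpha+\eps$ and $c_1,c_2\le5D+\eps$, then $\Min$ can
guarantee excess at most $\eps$.
\item If $\Min$ can guarantee excess at most $\eps$, then $z\le2\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
In the last location, $\Max$ does best to wait until time $2$, so assume that he
does. The cost $c_{3-i}$ does not change. In case (a), the final $i$-th cost is
$B+z$, and both claims follow.

In the other cases, put $\kappa=r+\alpha-B$, so that $0\le\kappa\le B$. In case (b),
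if $\Min$ leaves her location at time $u\ge\max(t,1)$, the final $i$-th cost is
$B+z+\kappa(u-1)$. In case (c), if she waits for a duration $d$, it is
$B+z+\kappa(1-d)$, and the third cost is $Bd$. An excess at most $\eps$ thus gives
$z\le\eps$ in case (b). In case (c) it gives $d\le1+\eps/B$, hence $z\le2\eps$.

For the first claim, if $t\le1$ she takes $u=1$ or $d=1$, and the $i$-th cost is
$B+z$. If $t>1$ she takes $u=t$ or $d=2-t$, and it is
$c_i+(B-\alpha)(2-t)\le B+\eps$. The third cost is at most $B$.
\end{proof}

\subsection{Multiplying the clock}

For $\pi\in\{1,2\}$ let $\bar\pi=3-\pi$, and put $\alpha^1=(5D,3D)$ and
$\alpha^2=(3D,5D)$. In a faithful play, the cost at time $t$ zigzags between
$t\alpha^1$ and $t\alpha^2$. The arena has two further kinds of locations. Apart from
those of the modules, all transitions are unguarded and have weight $0$.
\begin{itemize}
\item A \textbf{checkpoint} $(A,\pi)$, for each set $A$ of at most two steps, belongs
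to $\Max$ and has rates $0$. It leads to $(v,\pi)$ for each $v\in A$, and to
$\Chk(i,\alpha^\pi_i,\alpha^\pi_i)$ for $i=1,2$. If $A=\emptyset$, it also leads to
the two modules $\Chk(\bar\pi,3D,3D\pm1)$.
\item A location $(v,\pi)$, for each step $v$, belongs to $\Min$. It leads to
$(A,\bar\pi)$ for each announcement $A$ of $v$. With $\gamma=\gamma(v)$, its rates are
\[
\frac{\gamma\alpha^{\bar\pi}-\alpha^\pi}{\gamma-1}.
\]
\end{itemize}
These two rates are $(5\gamma-3)D/(\gamma-1)$ and $(3\gamma-5)D/(\gamma-1)$. They are
positive integers with sum $8D$.

We obtain two games by adding an initial location of $\Min$. In $\G_\M$ it has rates
$(4D,4D)$ and leads to $(\{\delta\},1)$ for every $\delta$. In $\G'_\M$ it has rates
$\alpha^1$ and leads only to $(\{\delta_h\},1)$.

$\Max$ is free to wait at checkpoints. This cannot hurt $\Min$, provided that she
follows a fixed timetable.

\begin{lemma}\label{lem:timetable}
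Let $\eps\ge0$. Suppose that the play is at $(A,\pi)$, that $m$ fits $A$, and that
$t\ge1/m$ and $c_i\le\alpha_i^\pi/m+\eps$ for $i=1,2$. Then $\Min$ can guarantee
excess at most $\eps$.
\end{lemma}
\begin{proof}
We use induction on $m$. The hypotheses remain true while $\Max$ waits.

Suppose that he enters a module. If $r=\alpha$, then $z=c_i-\alpha t\le\eps$.
Otherwise $m=1$, so $t\ge1$ and $z\le c_i-\alpha\le\eps$. In both cases
Proposition~\ref{prop:check}(1) applies.

Suppose that he chooses a step of factor $\gamma$. Then $\Min$ waits until time
$\max(t,\gamma/m)$ and picks an announcement that $m/\gamma$ fits. Her delay is at
most $(\gamma-1)/m$, so the new $i$-th cost is at most
$\gamma\alpha_i^{\bar\pi}/m+\eps$. The induction hypothesis applies.
\end{proof}

Conversely, fix a strategy $\sigma$ that guarantees excess at most $\eps\ge0$ in one
of the two games. Call a history \textbf{prompt} if it follows $\sigma$ and $\Max$ has
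never waited. All plays following $\sigma$ are finite. So if $\Max$ keeps choosing
steps, the play reaches a checkpoint with $A=\emptyset$.

\begin{lemma}\label{lem:accurate}
Suppose that a prompt history visits a checkpoint at time $t$, and later reaches a
checkpoint with $A=\emptyset$. Let $m$ be the product of the factors of the steps
in between. Then $|t-1/m|\le4\eps$.
\end{lemma}
\begin{proof}
Consider a checkpoint $(A,\pi)$ on a prompt history, reached at time $t$ with cost
$c$, and put $\xi=c-t\alpha^\pi$. Since $c_1+c_2=8Dt$, we have $\xi_1+\xi_2=0$. Since
$\Max$ could enter a module at once, Proposition~\ref{prop:check}(2) gives
$\xi_1,\xi_2\le2\eps$. Therefore
\begin{equation}\label{eq:xi}
|\xi_1|,\ |\xi_2|\le2\eps.
\end{equation}
If $A=\emptyset$, the two extra modules give $\xi_{\bar\pi}\mp(t-1)\le2\eps$. Hence
$|t-1|\le4\eps$, which is the claim for the empty product.

Now let a step of factor $\gamma$ lead to the next checkpoint, with data $t'$ and
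$\xi'$. The definition of the rates yields
\[
\xi'-\xi=\frac{t'-\gamma t}{\gamma-1}\,(\alpha^{\bar\pi}-\alpha^\pi).
\]
The coordinates of $\alpha^{\bar\pi}-\alpha^\pi$ are $\pm2D$, and $D\ge\gamma-1$. So
$|t'-\gamma t|\le2\eps$. By induction $|t'-\gamma/m|\le4\eps$, and thus
$|t-1/m|\le6\eps/\gamma\le4\eps$.
\end{proof}

\subsection{Combining the modules}

Theorem~\ref{thm:undec} follows from the next proposition.

\begin{proposition}
The game $\G_\M$ has value at most $0$ if and only if the run of $\M$ is infinite.
In $\G'_\M$, $\Min$ can guarantee excess at most $0$ if and only if the run is finite.
\end{proposition}
\begin{proof}
Suppose that the run begins with $\delta_1\cdots\delta_n$. In $\G_\M$, let $\Min$
wait until time $1/m_n$ and move to $(\{\delta_n\},1)$. By Lemmas~\ref{lem:fit}
and~\ref{lem:timetable}, she guarantees excess at most $D/m_n$. If the run is
infinite, this tends to $0$. If $\delta_n=\delta_h$, the same strategy guarantees
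excess at most $0$ in $\G'_\M$.

For the converses, fix $N\ge1$ and put $M=30\cdot90^N$. Let $\sigma$ guarantee excess
at most $\eps$, where $0\le\eps<1/(16M^2)$. Let $\Max$ never wait and always choose a
step, taking a transition of $\M$ whenever one is offered. The steps performed are
\[
\delta_n,\ \delta_{n-1},\ \dots,\ \delta_1,\ (\emptyset,30),
\]
where $\delta_1\cdots\delta_n$ is a path from $q_0$ in the transition graph of $\M$.
Define $m_j$ as in Lemma~\ref{lem:fit}. It is the code of the total effect, in
$\mathbb Z^2$, of $\delta_1\cdots\delta_j$.

Let $J=\min(n,N+1)$ and $2\le j\le J$. At the checkpoint after step $\delta_j$, the
remaining factors have product $m_{j-1}\le M$. There $\Max$ could also have chosen
$(\Gamma(\delta_j),30)$, leading to some product
$m'\in30\langle\Gamma(\delta_j)\rangle$. By Lemma~\ref{lem:accurate},
\[
\Bigl|\frac1{m_{j-1}}-\frac1{m'}\Bigr|\le8\eps<\frac1{M(M+1)}.
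\]
Both products are integers, so $m'=m_{j-1}$. By \eqref{eq:code}, the counters before
$\delta_j$ are non-negative, and if $\delta_j$ is a test then it succeeds. The same
holds trivially for $j=1$. Hence the run of $\M$ begins with
$\delta_1\cdots\delta_{J-1}$, and it continues with $\delta_J$ if $\delta_J$ is an
increment.

Suppose that $\G_\M$ has value at most $0$. Then such a $\sigma$ exists for every $N$.
At the first checkpoint $\xi_2=Dt$, so $t\le2\eps$ by \eqref{eq:xi}. By
Lemma~\ref{lem:accurate}, $1/m_n\le6\eps<1/M$, whence $n>N$. So the run has at least
$N$ transitions, for every $N$.

Suppose that $\sigma$ guarantees excess at most $0$ in $\G'_\M$. Take $\eps=0$ and
$N\ge n$. Then $J=n$ and $\delta_n=\delta_h$, so the run uses $\delta_h$.
\end{proof}

\section{Interlude: plain games as equations on the line}\label{sec:interlude}

From now on, $\G$ is plain and has two weights and $n$ locations. After multiplying
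the rates by $H$, we may assume that $H=1$. If $\Min$ cannot force a goal from
$\ell_0$ in the underlying finite graph, the value is $+\infty$ for every budget.
Otherwise we delete the locations from which she cannot force a goal. This changes
neither problem, and all values are now finite.

Let $V_\ell(\tau,u)$ be the value from $\ell$ when the remaining time is $\tau$ and
$u=c-b$. Plain games are invariant under scaling, so $V_\ell$ is positively
homogeneous in $(\tau,u)$. Adding $z$ to both coordinates of $u$ adds $z$ to
$V_\ell$. Putting $f_\ell(s)=V_\ell(1,(-s,s))$, we get
\begin{equation}\label{eq:scale}
V_\ell(\tau,u)=\frac{u_1+u_2}2+\tau f_\ell\Bigl(\frac{u_2-u_1}{2\tau}\Bigr)
\quad(\tau>0),\qquad V_\ell(0,u)=\max(u_1,u_2).
\end{equation}
In particular,
\begin{equation}\label{eq:val}
\Val_\G(b)=f_{\ell_0}\Bigl(\frac{b_1-b_2}2\Bigr)-\frac{b_1+b_2}2.
\end{equation}
So the Pareto frontier is the graph of $f_{\ell_0}$, up to a linear change of
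coordinates. Each $f_\ell$ is $1$-Lipschitz, because the excess of every finite play
is $1$-Lipschitz in $s$.

The \textbf{centre} of a location $\ell$ with rates $(r_1,r_2)$ is the point
\[
p_\ell=(a_\ell,\rho_\ell)=\Bigl(\frac{r_1-r_2}2,\ \frac{r_1+r_2}2\Bigr).
\]
Goals have centre $(0,0)$. We write $\opt$ for an infimum at locations of $\Min$ and
a supremum at those of $\Max$. For a tuple $h$ of functions $\R\to\R$, put
$(Th)_\ell(s)=|s|$ if $\ell$ is a goal, and otherwise
\begin{equation}\label{eq:bellman}
(Th)_\ell(s)=\opt_{\ell\to\ell'}\ \opt_{0\le d\le1}
\Bigl(d\rho_\ell+(1-d)\,h_{\ell'}\Bigl(\frac{s-da_\ell}{1-d}\Bigr)\Bigr).
\end{equation}
The term for $d=1$ is defined to be $\rho_\ell+|s-a_\ell|$.

\begin{lemma}\label{lem:gfp}
We have $f=Tf$, and every $h$ with $h\le Th$ satisfies $h\le f$.
\end{lemma}
\begin{proof}
The equality follows from \eqref{eq:scale} by considering the first move, of delay
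$d$. Let $h\le Th$, and extend $h$ to all configurations by the formulas
\eqref{eq:scale}. No move of $\Min$ decreases this extension. For any $\eps>0$,
$\Max$ can play so that his $j$-th move decreases it by at most $\eps2^{-j}$. At a
goal it is at most the excess, and infinite plays have excess $+\infty$. So
$f\ge h-\eps$.
\end{proof}

Equation \eqref{eq:bellman} has a geometric meaning. Let $p=(a,\rho)$ and $s\ne a$.
Say that $s'$ is \textbf{beyond} $s$, as seen from $p$, if $s$ lies between $a$ and
$s'$. We allow $s'=s$. Write $[p;s',y]$ for the line through $p$ and $(s',y)$. All our
lines are non-vertical, and we treat them as affine functions. For $s\ne a_\ell$, the
terms with $d<1$ in \eqref{eq:bellman} are exactly the numbers
\[
[p_\ell;s',h_{\ell'}(s')](s)\qquad\text{with $s'$ beyond $s$.}
\]
On each side of $a_\ell$, the term for $d=1$ is also a line through $p_\ell$. We will
often use that the lines through $p$ are disjoint, hence totally ordered, on each side
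of $a$.

\section{Plain games with two weights}\label{sec:dec}

\begin{theorem}\label{thm:dec}
For a plain game with two integer weights and $n$ locations, the Pareto frontier is
empty or is a polygonal line with $2^{O(n\log n)}$ pieces. Its coefficients are
algebraic and computable. For these games, the Value Problem is in
\textsc{2ExpTime} and the Existence Problem is decidable.
\end{theorem}

The proof works directly on the functions $f_\ell$. We cut the line into boundedly
many intervals, on each of which a given function is either affine or determined by
equations with one centre fewer.

\subsection{Systems and rigid solutions}

\begin{definition}
Let $I$ be a compact interval, and let $C$ be a finite set of points, called centres,
whose abscissas lie outside $I$. A \textbf{system} over $(I,C)$ has finitely many
variables, which denote bounded functions $I\to\R$. Each variable $x$ has one equation
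of one of the following kinds, where $\opt$ is an infimum or a supremum:
\begin{itemize}
\item a \textbf{line} with centre $p\in C$: $x=\lambda$, for a line $\lambda$
through $p$;
\item a \textbf{choice}: $x=\opt(y_1,\dots,y_j)$, for variables $y_1,\dots,y_j$ with
$j\ge1$;
\item a \textbf{sweep} with centre $p\in C$, given by a variable $y$ and a line
$\lambda$ through $p$:
\[
x(s)=\opt\bigl(\{\lambda(s)\}\cup\{[p;s',y(s')](s):s'\in I\text{ beyond }s\}\bigr).
\]
\end{itemize}
The \textbf{size} of the system is the number of variables plus the number of sweeps.
\end{definition}

Let $\Phi$ be the operator given by the right-hand sides. It is monotone. In a sweep,
$s$ lies between the centre and $s'$, so $\Phi(h+\eta)\le\Phi h+\eta$ for every
constant $\eta\ge0$. Hence, if $f=\Phi f$, then $\Phi$ preserves
$[f,f+\eta]=\{h:f\le h\le f+\eta\}$. A \textbf{subsolution} is a tuple $h$ with
$h\le\Phi h$. It need not be continuous.

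\begin{definition}
A solution $f=\Phi f$ is \textbf{rigid} if it is continuous and, for some $\eta>0$,
it is the only subsolution in $[f,f+\eta]$.
\end{definition}

Any smaller $\eta$ then works as well. We use rigidity through the following fact.

\begin{observation}\label{obs:inf}
Let $\K\subseteq[f,f+\eta]$ be non-empty, and closed under $\Phi$ and under pointwise
infima of non-empty subsets. Then $k=\inf\K$ belongs to $\K$. It is a subsolution,
because $\Phi k\in\K$.
\end{observation}

\subsection{Simplifying transformations}

\begin{lemma}[Shrinking the interval]\label{lem:shrink}
Let $f$ be a rigid solution over $I$, and let $I'\subseteq I$ be a compact interval.
After changing only the lines $\lambda$ in the sweeps, $f|_{I'}$ is a rigid solution
over $I'$.
\end{lemma}
\begin{proof}
For a sweep $x$ with centre $p$, let $\beta$ be the endpoint of $I'$ farthest from
$p$, and replace $\lambda$ by $\lambda'=[p;\beta,f_x(\beta)]$. The line $\lambda'$ is
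the optimum of $\lambda$ and of the lines $[p;s',f_y(s')]$ with $s'$ beyond $\beta$.
So $f|_{I'}$ solves the new system.

Let $h\in[f,f+\eta]$ be a subsolution over $I'$, and extend it by $f$ to $I$. We show
that $h\le\Phi h$, which gives $h=f$. Outside $I'$ we have $h=\Phi f\le\Phi h$. Inside
$I'$, only sweeps need checking. For an infimum, every term of $(\Phi h)_x$ that is
missing from the new equation is at least $\lambda'$. For a supremum,
$\lambda'\le f_x\le(\Phi h)_x$ on $I'$, and the other terms of the new equation occur
in $(\Phi h)_x$.
\end{proof}

\begin{lemma}\label{lem:game}
Let $I$ be a compact interval containing no $a_\ell$. The functions $f_\ell|_I$ are
among the components of a rigid solution of a system of size at most $3n$, with at
most $n$ centres.
\end{lemma}
\begin{proof}
A goal gets the equation $x_\ell(s)=|s|$, which on $I$ is a line through the origin.
Every other location gets a choice $y_\ell=\opt_{\ell\to\ell'}x_{\ell'}$ and a sweep
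$x_\ell$ of $y_\ell$ with centre $p_\ell$. The line of this sweep is
$[p_\ell;\beta,f_\ell(\beta)]$, where $\beta$ is the endpoint of $I$ farthest from
$p_\ell$.

On the side of $a_\ell$ containing $I$, equation \eqref{eq:bellman} is a sweep over a
half-line. So the proof of Lemma~\ref{lem:shrink} applies. It shows that $f$ gives a
continuous solution, and that any subsolution above it, extended by $f$ to $\R$,
satisfies $h\le Th$. By Lemma~\ref{lem:gfp}, this subsolution agrees with $f$ on the
variables $x_\ell$, and hence also on the variables $y_\ell$.
\end{proof}

\begin{lemma}[Discarding variables]\label{lem:discard}
Let $f$ be a rigid solution. Let $X$ be a set of variables such that the graphs of
$f_x$ and $f_y$ are disjoint whenever $x\in X$ and $y\notin X$. Then $(f_x)_{x\in X}$
is a rigid solution of a system of no larger size, which uses only centres that occur
in the equations of $X$.
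\end{lemma}
\begin{proof}
From each choice in $X$, remove the arguments outside $X$. They never attain the
optimum.

Consider a sweep $x\in X$ of some $y\notin X$. By continuity, its optimum at any $s$
is attained. If it were attained by the line $[p;s',f_y(s')]$, this line would also be
optimal at $s'$, where fewer lines compete. This would give $f_x(s')=f_y(s')$, which
is excluded. So $f_x=\lambda$, and we replace the sweep by $x=\lambda$.

Take $\eta$ smaller than every $|f_x(s)-f_y(s)|$ with $x\in X$ and $y\notin X$. Extend
a subsolution $h\in[f,f+\eta]$ of the new system by $f$ outside $X$. A removed argument
of a minimum exceeds $h_x$, and restoring arguments of a maximum can only increase it.
For replaced sweeps and for variables outside $X$, we have $h_x=f_x\le(\Phi h)_x$. So
$h$ is a subsolution of the old system, and $h=f$.
\end{proof}

\subsection{The steepest lines}

Assume $C\ne\emptyset$. Call a line \textbf{steep} if it contains a centre, no centre
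to the left of $I$ lies strictly below it, and no centre to the right of $I$ lies
strictly above it. Let $z$ be a point of the strip $I\times\R$. A line through $z$ is
steep exactly when it has the largest slope among the lines joining $z$ to a centre.
So every point of the strip lies on exactly one steep line.

Index the steep lines by their heights at $\min I$. The \textbf{level} of a point is
the index of its steep line. For fixed $s\in I$, the level of $(s,y)$ is an increasing
bijection of $y\in\R$. A function $g$ is \textbf{descending} on an interval
$J\subseteq I$ if the level of $(s,g(s))$ is non-increasing on $J$.

A line through a centre is descending, since its slope never exceeds that of the steep
line through the same point. Infima and suprema of bounded families of descending
functions are descending.

\begin{lemma}\label{lem:desc}
If all components of $h$ are descending on $J$, then so are those of $\Phi h$. All
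components of a rigid solution are descending on $I$.
\end{lemma}
\begin{proof}
For the first claim, only a sweep $x$ of $y$ needs an argument. For $s'\in J$, define
$g_{s'}$ on $J$ by
\[
g_{s'}(s)=\begin{cases}[p;s',h_y(s')](s)&\text{if $s'$ is beyond $s$,}\\
h_y(s)&\text{otherwise.}\end{cases}
\]
Its two parts are descending and agree at $s'$, so $g_{s'}$ is descending. Now
$h_y(s)$ is itself a term of the sweep at $s$. So on $J$, the function $(\Phi h)_x$ is
the optimum of $\lambda$, of the functions $g_{s'}$, and of the lines
$[p;s',h_y(s')]$ with $s'$ beyond all of $J$. It is therefore descending.

Let $f$ be rigid and $s_0\in I$. On a small enough neighbourhood $J$ of $s_0$, the
steep line through $(s_0,f_x(s_0)+\eta/2)$ lies between $f_x$ and $f_x+\eta$, for each
$x$. So the set $\K$ of tuples in $[f,f+\eta]$ that are descending on $J$ is non-empty.
By Observation~\ref{obs:inf} and rigidity, $f\in\K$. Thus $f$ is locally descending,
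hence descending.
\end{proof}

Call a steep line \textbf{special} if it contains two centres. There are at most
$|C|^2$ special lines. They cut the strip into relatively open \textbf{bands}. All steep
lines in a band contain the same centre. Indeed, the slope of a steep line is a
continuous function of its index. So the indices of the lines containing a given
centre form a closed set, and these finitely many sets partition the interval of
indices of the band.

\begin{lemma}[Removing sweeps]\label{lem:remove}
Suppose that all graphs of a rigid solution $f$ lie in one band, whose lines contain
the centre $p$. Then there is a system of no larger size over $(I,C)$ that has no
sweep with centre $p$. It has a rigid solution that consists of $f$ and of some new
line variables with centre $p$.
\end{lemma}
\begin{proof}
Choose $\eta$ so small that all graphs in $[f,f+\eta]$ lie in the band. Write
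$p=(a,\rho)$ and $\mu_g(s)=(g(s)-\rho)/|s-a|$. The lines through $p$ are the functions
$g$ with constant $\mu_g$. So a function $g$ with graph in the band is descending
exactly when $\mu_g$ is non-increasing. A sweep with centre $p$ reads
\[
\mu_x(s)=\opt\bigl(\{\mu_\lambda\}\cup\{\mu_y(s'):s'\in I\text{ beyond }s\}\bigr).
\]
If $\mu_y$ is non-increasing, the optimum over $s'$ is attained either at the endpoint
of $I$ farthest from $p$, or at $s'=s$. Which case holds depends only on $\opt$ and on
the side of $I$ on which $p$ lies.

By Lemma~\ref{lem:desc}, this applies to $f_y$. In the first case $f_x$ is a line
through $p$, and we take that line as the equation of $x$. In the second case we
replace the sweep by $x=\opt(z,y)$, with a new variable $z=\lambda$. Let $\Phi'$ be
the new operator. It fixes $f$, extended by $f_z=\lambda$.

Choose $\theta>0$ with $\theta|s-a|\le\eta$ on $I$, and put
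$\eta'=\theta\min_{s\in I}|s-a|$. Let $h\in[f,f+\eta']$ be a subsolution for $\Phi'$.
Note that $h_z=\lambda$ for each new variable $z$. Let $\K$ be the set of descending
tuples $k$ with $h\le k\le f+\eta$. It contains the tuple equal to
$f_x(s)+\theta|s-a|$ on old variables and to $f_z$ on new ones. It is closed under
infima, and under $\Phi'$ by monotonicity and Lemma~\ref{lem:desc}.

By Observation~\ref{obs:inf}, $\K$ contains a subsolution $k$ for $\Phi'$, and again
$k_z=\lambda$. On old variables we have $\Phi'k\le\Phi k$. Indeed, in the first case
$(\Phi'k)_x=f_x\le(\Phi k)_x$, and in the second case the two sides are equal because
$k_y$ is descending. So $k$ is a subsolution for $\Phi$. Hence $k=f$, and so $h=f$.
\end{proof}

\subsection{Counting the pieces}

\begin{proposition}\label{prop:pieces}
In a system of size at most $N$ with $j\le N$ centres, every component of a rigid
solution is piecewise linear, with at most $(9N^5)^j$ pieces.
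\end{proposition}
\begin{proof}
We use induction on $j$. If $j=0$, all equations are choices, so $f+\eta$ is a
solution. Rigidity then forces the set of variables to be empty.

Let $j\ge1$ and fix a variable $x$. A bound on the number of pieces that holds on every
compact subinterval of an open interval holds on the open interval too. We use this
fact twice.

\emph{First cut.} By Lemma~\ref{lem:desc}, each graph meets each special line over a
closed interval, possibly empty. The endpoints of these intervals cut $I$ into at most
$3N^3$ open intervals. Over each of them, every graph lies on a special line or inside
one band. If the graph of $f_x$ lies on a special line, it has one piece there.
Otherwise take a compact subinterval $I'$. Apply Lemma~\ref{lem:shrink}, and then use
Lemma~\ref{lem:discard} to keep only the variables in the band of $f_x$. We keep the set
$C$, so the steep lines are unchanged. Let $p$ be the centre of this band, and apply
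Lemma~\ref{lem:remove}. Now $p$ is the centre of line equations only.

\emph{Second cut.} There are at most $N$ such lines. Each either is a steep line of the
band or misses the band. So each graph meets each of them over a closed interval,
possibly empty. The endpoints cut $I'$ into at most $3N^2$ open intervals. Over each of
them, every graph either lies on one of these lines or meets none of them. In the first
case for $x$, the function $f_x$ has one piece there. Otherwise apply
Lemma~\ref{lem:shrink} to a compact subinterval, and use Lemma~\ref{lem:discard} to keep
only the variables that meet none of these lines. The resulting system does not use
$p$. By induction, $f_x$ has at most $(9N^5)^{j-1}$ pieces there.

Multiplying by $3N^3\cdot3N^2$ gives the bound.
\end{proof}

\subsection{Deciding the two problems}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
The points $a_\ell$ cut $\R$ into at most $n+1$ open intervals. By
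Lemma~\ref{lem:game} and Proposition~\ref{prop:pieces}, each $f_\ell$ has at most
\[
P=(n+1)\bigl(9(3n)^5\bigr)^n=2^{O(n\log n)}
\]
pieces. By \eqref{eq:val}, so does the Pareto frontier.

\emph{The Value Problem.} Call $h$ a \emph{certificate} if its components are
continuous and piecewise linear with at most $P$ pieces, $h\le Th$, and at each
location of $\Max$ and each $s$, some term of \eqref{eq:bellman} is at least
$h_\ell(s)$. This is a first-order property, over the ordered field $\R$, of the
$O(nP)$ numbers that describe $h$.

The tuple $f$ is a certificate. Indeed, $f_\ell(s)-|s|$ is bounded, so the terms of
\eqref{eq:bellman} are continuous in $d\in[0,1]$ and the suprema are attained. By
Lemma~\ref{lem:gfp}, $f$ is the greatest certificate. Hence $\Val_\G(b)>0$ if and only if
\begin{equation}\label{eq:sentence}
\text{some certificate $h$ satisfies}\quad
h_{\ell_0}\Bigl(\frac{b_1-b_2}2\Bigr)>\frac{b_1+b_2}2.
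\end{equation}
The theory of the real field admits effective quantifier elimination \cite{Renegar}, so
this is decidable. As $f$ is definable over $\mathbb Q$, its breakpoints and
coefficients are algebraic and computable.

\emph{The Existence Problem.} The answer is clear unless $\Val_\G(b)=0$. In that case,
call a move \emph{tight} if it preserves the value. If the first non-tight move is by
$\Min$, the value becomes positive and she fails. If it is by $\Max$, the value becomes
negative and she succeeds. She also succeeds if tight moves lead to a goal or to the
horizon. So it remains to solve the reachability game of tight moves, whose targets are
the goals and the horizon. By \eqref{eq:scale}, its other positions are pairs $(\ell,s)$.

Partition $\R$ into finitely many points and open intervals, called cells, as follows.
Each $a_\ell$ is a cell. On each cell, all the functions $f_\ell$ and
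$s\mapsto\rho_\ell+|s-a_\ell|$ are affine, and any two agree everywhere or nowhere.
Whether waiting until the horizon is tight then depends only on $\ell$ and on the cell
of $s$.

Let $s\ne a_\ell$ and let $s'$ be beyond $s$. The set of lines competing in
\eqref{eq:bellman} shrinks as we move from $s$ to $s'$. So a move to $(\ell',s')$ is
tight exactly when $f_{\ell'}(s')=f_\ell(s')$ and $f_\ell$ agrees with a line through
$p_\ell$ between $s$ and $s'$. If $s'$ lies in the cell of $s$ and the move is tight,
then the move with delay $0$ is tight too. If $s'$ lies in another cell, the condition
is the same for all points in the cell of $s$. Hence the pairs (location, cell)
reachable by a tight move depend only on $\ell$ and on the cell of $s$. We obtain a
finite reachability game, which we can compute and solve.

\emph{Complexity analysis.} The sentence \eqref{eq:sentence} has three blocks of
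quantifiers: on the parameters of $h$, then on $s$ and $\Min$'s delay, then on $\Max$'s
delays. It has $O(nP)$ variables and bounded degree, and its length is polynomial in $P$
and in the size of the input. Sentences with a fixed number of blocks are decided in time
singly exponential in their length \cite{Renegar}. So the Value Problem is in
\textsc{2ExpTime}.
\end{proof}

\end{document}
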